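# Polynomials That Defeat Every Member of a Family of Fifth and Sixth Order Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Behl–Martínez family of fifth and sixth order methods depends on a parameter $\alpha$, which has been selected from the parameter plane of a quadratic. We ask whether every complex polynomial with simple roots admits an $\alpha$ for which the method converges from almost every starting point. The answer is yes if all critical points of the Newton map converge to roots. The suitable parameters then have density one in the plane, and we locate the large exceptions asymptotically. In general the answer is no: in every degree $d\ge4$ there is a nonempty open set of polynomials for which every complex $\alpha$ produces an attracting 2-cycle. For $d\ge7$ there is a nonempty open set of complex polynomials and starting points on which no sequence of real parameters gives convergence. The question for general cubics remains open.

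**Keywords:** iterative methods; divided difference; complex dynamics; parameter plane; attracting cycle; singular perturbation

## 1. Introduction

We are concerned with the equation

$$p(x)=0, \tag{1}$$

where $p$ belongs to the set $\mathscr P_d$ of complex polynomials of degree $d\ge2$ with simple roots. Many high order solvers for (1) contain a free parameter. It is commonly chosen by drawing a parameter plane and avoiding the values at which some critical orbit fails to reach a root [1,2].

Behl and Martínez [3] introduced the family

$$\begin{aligned}
y_n&=x_n-\frac{p(x_n)}{p'(x_n)},\\
z_n&=x_n-\alpha\frac{p(x_n)+p(y_n)}{p'(x_n)}-(1-\alpha)\frac{p(x_n)}{p[x_n,y_n]},\\
x_{n+1}&=z_n-\frac{p(z_n)}{p[y_n,z_n]},
\end{aligned}\tag{2}$$

where $p[u,v]$ is the polynomial $(p(u)-p(v))/(u-v)$. Its order is five, and six for $\alpha=-1$. Argyros, Sharma, Argyros, Parhi and Sunanda [4] proved local convergence in Banach spaces. They also drew the parameter planes of a quadratic, observed large regions of convergence, and recommended $\alpha=-1,-0.5,0,1$. This suggests the following question.

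*Does the parameter plane of every polynomial contain a value of $\alpha$ for which (2) converges from almost every starting point?*

The known obstructions fix the method first and then look for a polynomial. Newton's method has extraneous attracting cycles for some cubics [5]. The same holds for each admissible relaxed Newton method, with a cubic that depends on the relaxation parameter; see Pal [6] and the work of von Haeseler and Kriete discussed there. The Weierstrass and Ehrlich–Aberth methods also fail on open sets [7,8]. McMullen [9] proved that no iteration which is rational in $x$ and in the coefficients is generally convergent for $d\ge4$. This excludes rational rules $\alpha=\alpha(p)$, but it does not exclude reading $\alpha$ off the parameter plane of $p$. Indeed, the obstruction can be avoided by other algorithms that use complex conjugation [10] or random parameters [11].

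To see what can happen for (2), consider

$$p(x)=x^4-6x^2-11.$$

This is, up to scaling, a textbook example [12] in which Newton's method has the superattracting cycle $\{1,-1\}$. It also satisfies $p(1)=p(-1)$. If $x_n$ is near the cycle and $\alpha\ne1$, the second substep therefore sends $z_n$ far away. The last secant is then almost vertical, and $x_{n+1}$ falls back to the Newton point $y_n$. Thus one cycle traps all members of the family but one.

We develop this observation into a negative answer in every degree $d\ge4$, on an open set of polynomials and for all $\alpha\in\mathbb C$ at once (Theorem 3). No rule for choosing a constant $\alpha$ can work there, rational or not. We know of no earlier result of this form for a family of high order methods. For $d\ge7$, even changing a real $\alpha$ at every step can fail (Theorem 4).

The same return to the Newton point gives a positive answer when all critical points of the Newton map converge to roots (Theorem 1). Singular perturbations have been used for other root-finding families in [13,14], and an unbounded antenna in a parameter plane was found in [15].

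Section 2 treats convergence for large parameters. Section 3 studies cycles shared by the members of the family and proves the negative results. Section 4 gives examples.

## 2. Convergence

Define the rational functions

$$y=N(x)=x-\frac{p(x)}{p'(x)},\qquad T(x)=y-\frac{p(y)}{p'(x)},\qquad W(x)=\frac{p(y)^2}{p'(x)\,(p(x)-p(y))}.$$

Put $\beta=\alpha-1$. Since $p[x,y]=p'(x)(1-p(y)/p(x))$, one step of (2) is the rational map

$$M_\alpha(x)=y-\frac{p(y)}{p[y,z]},\qquad z=T(x)+\beta W(x). \tag{3}$$

We call $y$ and $z$ the *nodes* at $x$. The sequence (2) is defined and equals the orbit of $M_\alpha$ for all but countably many starting points.

**Definition 1.** *A cycle is* strange *if it is not a root of $p$. A parameter $\alpha$ is* good *for $p$ if every critical point of $M_\alpha$ converges to a root. It is* bad *if $M_\alpha$ has an attracting strange cycle.*

For a good parameter, $M_\alpha$ is hyperbolic and the basins of the roots form an open set of full measure [16, Section V.2]. For a bad parameter, an open set of starting points fails to converge to a root.

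Let $Z=N^{-1}(p^{-1}(0))$, a finite set containing the roots. Take $\xi\in Z$, put $r=N(\xi)$, and let $k$ be the local degree of $N$ at $\xi$. Then $T(\xi)=r$, and $W$ vanishes at $\xi$ to the order

$$l=2k\ \text{ if }\xi\ne r,\qquad l=2k-1\ge3\ \text{ if }\xi=r. \tag{4}$$

Writing $p(y)=(y-r)\,p[y,r]$ in (3) gives

$$M_\alpha(x)-r=(y-r)\left(1-\frac{p[y,r]}{p[y,z]}\right). \tag{5}$$

In this section $p$ is fixed, and constants do not depend on $\beta$.

**Lemma 1.** *On each compact subset of $\hat{\mathbb C}\setminus Z$, the spherical distance between $M_\alpha$ and $N$ is $O(1/|\beta|)$ as $\beta\to\infty$. For large $|\beta|$, the point $\infty$ is a repelling fixed point of $M_\alpha$.*

**Proof.** At a zero of $p'$ of order $j$, the function $N$ has a pole of order $j$, while $T$ and $W$ have poles of order $j(d+1)$. At $\infty$, the function $W$ has a simple pole, and $N,T$ have at most simple poles. Hence $W$ vanishes only on $Z$, and $1/W$, $N/W$, $T/W$ are bounded on the compact set.

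For large $|\beta|$ it follows that $(1+|y|)/|z|=O(1/|\beta|)$. Thus $|p[y,z]|$ is comparable to $|z|^{d-1}$, and

$$|M_\alpha(x)-y|\le C(1+|y|)\,|\beta|^{1-d}$$

wherever the nodes are finite. By continuity this proves the first claim and $M_\alpha(\infty)=\infty$. The multiplier at $\infty$ tends to that of $N$, which is $d/(d-1)$. □

**Lemma 2.** *Let $\beta_j\to\infty$ and $x_j\to\xi\in Z$, and put $r=N(\xi)$. Suppose that the node $z_j$ at $x_j$ has a finite limit which is not one of the roots different from $r$. Then, for large $j$, the orbit of $x_j$ under $M_{\alpha_j}$ converges to $r$.*

**Proof.** The numbers $\beta_jW(x_j)=z_j-T(x_j)$ are bounded. By (4),

$$y_j-r=O(|x_j-\xi|^k)=O(|\beta_j|^{-k/l})=O(|\beta_j|^{-1/2}).$$

The limit of $p[y_j,z_j]$ is nonzero, so (5) gives $M_{\alpha_j}(x_j)-r=O(|\beta_j|^{-1/2})$.

On the larger disk $|x-r|\le|\beta_j|^{-2/5}$ we have $z-r=O(|x-r|+|\beta_j||x-r|^3)=o(1)$ uniformly. There (5) gives $|M_{\alpha_j}(x)-r|\le|y-r|\le|x-r|/2$ for large $j$. □

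For the rest of this section we assume:

**(H)** Every critical point of $N$ converges to a root of $p$ under iteration of $N$.

Let $\mathscr C$ be the set of critical points of $N$ that never land exactly on a root. If $c\in\mathscr C$ converges to $r$, we call

$$\gamma=\frac{r'-r}{W(N^m(c))},\qquad p(r')=0,\quad r'\ne r,\quad m\ge0, \tag{6}$$

the *resonant values* of $c$. For fixed $c$ and $r'$, the ratio of consecutive moduli tends to infinity, since $N^m(c)\to r$ at least quadratically.

**Lemma 3.** *Let $c\notin Z$ be a critical point of $N$, and let $x$ be a critical point of $M_\alpha$ in a sufficiently small fixed disk about $c$. Put $c_n=N^n(c)$, $w_n=M_\alpha^n(x)$ and $r=\lim c_n$. For large $|\beta|$ the following hold.*

1. *If $n\ge1$ is fixed and $c_1,\dots,c_{n-1}\notin Z$, then $w_n=c_n+O(1/|\beta|)$.*
2. *Let $c\in\mathscr C$ and $s_n=|\beta W(c_n)|$. There are constants $n_0$ and $K$ such that, if $m>n_0$ and $s_{m-1}\ge K$, then*

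$$w_m-r=(c_m-r)e^{\delta_m}\quad\text{with}\quad|\delta_m|\le K/s_{m-1}. \tag{7}$$

**Proof.** By Lemma 1 and Cauchy's estimate, $N'(x)=O(1/|\beta|)$. Hence $N(x)-N(c)=O(|x-c||N'(x)|)=O(1/|\beta|)$. Repeated use of Lemma 1 proves the first claim.

Near $r$ we have $N(u)-r=(u-r)^kg(u)$ with $g(r)\ne0$. Suppose that $c_n$ is close to $r$ and that $w_n-r=(c_n-r)e^{\delta_n}$ with $|\delta_n|\le1$. Then

$$N(w_n)-r=(c_{n+1}-r)e^{\delta'},\qquad|\delta'|\le(k+1)|\delta_n|.$$

Moreover, $|W(w_n)|$ is comparable to $|W(c_n)|$. If $s_n$ is at least a suitable constant $K_0$, the node $z$ at $w_n$ therefore has modulus comparable to $s_n$. The last factor in (5) is then $1+O(1/s_n)$, so

$$|\delta_{n+1}|\le(k+1)|\delta_n|+C/s_n. \tag{8}$$

Fix $n_0$ so large that this argument applies, and $s_n\le s_{n-1}/(2k+2)<\infty$, for all $n\ge n_0$. By the first claim, we can enlarge $C$ so that $|\delta_{n_0}|\le2C/s_{n_0-1}$. Put $K=\max\{K_0,2C\}$. Induction with (8) gives $|\delta_{n+1}|\le2C/s_n\le1$ as long as $s_n\ge K$. □

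The next lemma is a standard consequence of Montel's theorem; compare [17].

**Lemma 4.** *Let $f_\lambda$ be a holomorphic family of rational maps over a disk, for which $\infty$ is a repelling fixed point. Let $c(\lambda)$ be a holomorphically varying critical point. If $f_\lambda^m(c(\lambda))$ equals $\infty$ at $\lambda_0$ but not identically, then $c(\lambda)$ is periodic for some $\lambda$ arbitrarily close to $\lambda_0$.*

**Proof.** Put $v_n(\lambda)=f_\lambda^n(c(\lambda))$. For $n\ge m$, the function $1/v_n$ vanishes at $\lambda_0$. At each step its first nonzero Taylor coefficient is multiplied by the multiplier of $\infty$. Hence $\{v_n\}$ is not normal at $\lambda_0$.

After a substitution $\lambda=\lambda_0+t^j$, there are holomorphic maps $a_1,a_2$ into $\hat{\mathbb C}$ with $f_\lambda(a_1)=c$ and $f_\lambda(a_2)=a_1$. The point $c(\lambda_0)$ is not periodic, so $c,a_1,a_2$ are distinct for small $t$. By Montel's theorem, some $v_n$ with $n\ge1$ meets one of them at an arbitrarily small $t$. There $c$ is periodic. □

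**Theorem 1.** *Let $p\in\mathscr P_d$, $d\ge2$, satisfy (H). For each $\varepsilon\in(0,1/2)$ there is an $R$ with the following properties.*

1. *If $|\alpha|>R$ and $\alpha$ is not good, then $|\alpha-1-\gamma|<\varepsilon|\gamma|$ for some resonant value $\gamma$.*
2. *If $\gamma$ is a resonant value and $|\gamma|>R$, then some bad $\alpha$ satisfies $|\alpha-1-\gamma|<\varepsilon|\gamma|$.*

*Consequently, the proportion of the disk $|\alpha|\le\rho$ occupied by good parameters tends to one as $\rho\to\infty$. If every critical orbit of $N$ is finite, all sufficiently large parameters are good. Otherwise the set of bad parameters is unbounded.*

**Proof.** Suppose the first assertion fails. Then there are $\beta_j\to\infty$ outside all the disks $|\beta-\gamma|<\varepsilon|\gamma|$, and critical points $x_j$ of $M_{\alpha_j}$ that do not converge to roots. We pass to subsequences freely and assume $x_j\to c\in\hat{\mathbb C}$.

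*Case 1: $c\in Z$.* Put $r=N(c)$. Since $M_{\alpha_j}(c)=r$, we have $t=x_j-c\ne0$. Hence $p(y_j)\ne0$ for large $j$. Let $D=p[y,z]$, and let $D_1,D_2$ be its partial derivatives in $y,z$. At $x_j$ we have

$$y'\big(D^2-p'(y)D+p(y)D_1\big)+p(y)D_2z'=0. \tag{9}$$

Indeed, if $D\neq0$, the left side is $D^2M_{\alpha_j}'$. If $D=0$, then $x_j$ is a multiple pole, so $D_1y'+D_2z'=0$, and (9) holds again.

Multiply (9) by $t/(y-r)$ and use

$$\frac{ty'}{y-r}\to k,\qquad\frac{p(y)}{y-r}\to p'(r),\qquad tz'=(l+o(1))(z-T)+tT'.$$

If $z_j\to\infty$, the term containing $D^2$ has size $|z_j|^{2d-2}$ and all other terms are $O(|z_j|^{d-1})$, which is impossible. If $z_j$ tends to a root $r'\ne r$, then $D\to0$ and $D_2\to p'(r')/(r'-r)$. The limiting equation is $l\,p'(r)p'(r')=0$, which is also impossible. So Lemma 2 applies, contrary to the choice of $x_j$.

*Case 2: $c\notin Z$.* By Lemma 1, $c$ is a critical point of $N$. We use the notation of Lemma 3. Suppose that some $c_n$ lies in $Z$, and take the first one. Then $w_n=c_n+O(1/|\beta_j|)$, so $\beta_jW(w_n)\to0$ by (4). Lemma 2 gives a contradiction. Hence $c\in\mathscr C$.

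Let $m=m_j$ be the first index greater than $n_0$ with $s_m<K$. Then $m\to\infty$, and (7) shows that $w_m\to r$ and that the node $z$ at $w_m$ is bounded. By Lemma 2, this node must tend to a root $r'\ne r$. Thus $\beta_jW(w_m)\to r'-r$, and $s_m$ is bounded away from zero. It follows that $s_{m-1}\to\infty$, so $\delta_m\to0$ and

$$\beta_jW(c_m)\to r'-r.$$

The ratio of $\beta_j$ to a resonant value therefore tends to one. This contradiction proves the first assertion.

For the second assertion, fix $c\in\mathscr C$ and $r'$, and let $\gamma_m$ be given by (6). The map $M_\alpha(x)$ is rational in $(x,\beta)$. For large $|\beta|$, its degree is therefore constant and its critical points are unbranched algebraic functions of $\beta$. By Lemma 1 and Hurwitz's theorem, one of their Puiseux branches at infinity tends to $c$. For large $m$ it gives a holomorphic critical point on the disk

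$$\beta=\tau\gamma_m,\qquad|\tau-1|<\varepsilon.$$

On these disks $s_m=|\tau(r'-r)|$ and $s_{m-1}\to\infty$ uniformly. By (7), the nodes at $w_m$ satisfy

$$y\to r,\qquad p(y)\ne0,\qquad z\to r+\tau(r'-r)$$

uniformly in $\tau$. Hence $p[y,z]$ tends to a nonconstant polynomial in $\tau$ that vanishes at $\tau=1$. By Hurwitz's theorem, for large $m$ the function $w_{m+1}$ takes the value $\infty$ on the disk, but not identically. By Lemmas 1 and 4, the critical point is periodic for some parameter in the disk. It lies near $c$, so it is not a root, and this parameter is bad.

Finally, the resonant values form finitely many sequences whose consecutive ratios tend to infinity. Hence $\sum_{|\gamma|\le2\rho}|\gamma|^2=O(\rho^2)$. By the first assertion, the upper density of parameters that are not good is $O(\varepsilon^2)$ for every $\varepsilon$, so it is zero. The last two statements correspond to $\mathscr C=\varnothing$ and $\mathscr C\ne\varnothing$. □

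## 3. Dynamical Analysis of the Whole Family (2)

We now drop hypothesis (H) and look for attractors that no choice of $\alpha$ removes.

**Definition 2.** *A* level cycle *of $p$ is a cycle of $N$ in $\mathbb C$, of period at least two, on which $p$ is constant.*

### 3.1. Stability of the Level Cycles

Suppose that $p_0\in\mathscr P_d$, $p_0'(a)\ne0$ and $p_0(a)=p_0(N(a))\ne0$. Then $V=1/W$ is holomorphic in $(p,x)$ near $(p_0,a)$ and vanishes at that point. With $\sigma=1/\beta$ we have

$$\frac1z=\frac{\sigma V}{1+\sigma VT}.$$

Write $p[y,z]=z^{d-1}G$. Here $G$ is a polynomial in $y$, $1/z$ and the coefficients of $p$, and it equals the leading coefficient of $p$ when $1/z=0$. Formula (3) becomes

$$M_\alpha=N-(\sigma V)^{d-1}\,\frac{p(y)}{(1+\sigma VT)^{d-1}\,G}. \tag{10}$$

For every $\rho>0$, the right side is holomorphic in $(p,x,\sigma)$ near the compact set

$$\{p_0\}\times\{a\}\times\{|\sigma|\le1/\rho\}. \tag{11}$$

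**Theorem 2.** *Let $p\in\mathscr P_d$, $d\ge2$.*

1. *A level cycle is a cycle of $M_\alpha$ for every $\alpha\ne1$. Conversely, a strange cycle in $\mathbb C$ shared by infinitely many $M_\alpha$ is a level cycle.*
2. *If $d\ge3$ and $\alpha\neq1$, a level cycle has the same multiplier under $M_\alpha$ as under $N$.*
3. *If $d=2$, there is one level cycle. For $\alpha\ne1$ it is attracting exactly when $|\alpha-3|<1$.*
4. *If $d=3$, every level cycle is repelling under $N$, and hence under $M_\alpha$ for $\alpha\ne1$.*

**Proof.** At a point $a$ of a level cycle, (10) gives $M_\alpha(x)=N(x)+O(|x-a|^{d-1})$. This proves the first half of assertion 1 and assertion 2.

For the converse, let $a$ lie on a shared strange cycle. If $p'(a)=0$ and $\alpha\neq0$, then $z/W\to\alpha$ and $z/y\to\infty$ as $x\to a$, so $M_\alpha(a)=\infty$. If $a\in Z$, then $M_\alpha(a)$ is a root. If $W(a)\ne0,\infty$, then (3) is a nonconstant rational function of $\alpha$ and takes each value only finitely often. All three cases are excluded. Thus $p(a)=p(N(a))\ne0$, and $M_\alpha(a)=N(a)$ for $\alpha\ne1$ by (10).

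The method is invariant under affine changes of $x$ and scaling of $p$. A level 2-cycle can therefore be normalized to $\{1,-1\}$, with $p(\pm1)=1$ and $p'(\pm1)=\pm1/2$. The only polynomial of degree at most three with these data is $(x^2+3)/4$. Every $p\in\mathscr P_2$ is equivalent to it, and its Newton map has just one 2-cycle. Here $N'(1)=2$, $V'(1)=3/4$ and $G=1/4$ at $x=1$. By (10) and symmetry,

$$M_\alpha'(\pm1)=2-\frac3\beta=\frac{2\alpha-5}{\alpha-1}.$$

The inequality $|2\alpha-5|<|\alpha-1|$ is equivalent to $|\alpha-3|<1$. A level cycle has at most $d$ points, so assertion 3 follows.

For $d=3$ the period must consequently be three. Write $p=h+\prod_{i=1}^3(x-a_i)$, where $N(a_i)=a_{i+1}$, and put $e_i=a_i-a_{i+1}$. Then

$$h=p'(a_i)e_i=-e_i^2e_{i-1}$$

for all $i$ modulo three. Hence $e_i^3=e_1e_2e_3$, and the triangle is equilateral. Normalize to $a_i=\omega^i$, with $\omega$ a primitive cube root of unity. Then $h=3(1-\omega)$, and $N'=pp''/(p')^2$ gives $|N'(a_i)|=2\sqrt3>1$. □

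In the Möbius coordinate of [4], the cycle in assertion 3 consists of the primitive cube roots of unity. Together with the quartic of Section 1, Theorem 2 shows that four is the least degree in which one strange cycle in $\mathbb C$ attracts for all but finitely many $\alpha$.

### 3.2. Parameter Planes in Which Every Point Is Bad

**Theorem 3.** *For every $d\ge4$ there is an open set $\mathscr U\subset\mathscr P_d$, containing real polynomials, such that $M_\alpha$ has an attracting cycle of period two for every $p\in\mathscr U$ and every $\alpha\in\mathbb C$. The cycle can be taken real if $p$ and $\alpha$ are real. For $d=4$, the set $\mathscr U$ contains $x^4-6x^2-b_*$ for some $b_*\in(10,11)$.*

**Proof.** Consider $p=p_b=x^4-6x^2-b$ with $10\le b\le11$. Its roots are simple, its positive root $r$ satisfies $7<r^2<8$, and

$$p[u,v]=(u+v)(u^2+v^2-6). \tag{12}$$

*Step 1: a cycle for all $\alpha\ne1$.* The equation $N(a)=-a$ reads $7a^4-18a^2+b=0$. Take its positive solution with

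$$a^2=\frac{9-\sqrt{81-7b}}7\in\left[\tfrac45,1\right].$$

Since $p$ is even, $\{a,-a\}$ is a level cycle. It is attracting under $N$, because

$$N'(\pm a)=\frac{2a\,p''(a)}{p'(a)}=\frac{6(1-a^2)}{3-a^2}\in\left[0,\tfrac6{11}\right].$$

By Theorem 2 it is attracting under $M_\alpha$ for every $\alpha\neq1$.

*Step 2: a second cycle for $\alpha=1$.* For $\alpha=1$, the nodes at $-1$ are

$$y=\frac{b-3}8\in\left[\tfrac78,1\right],\qquad z=y-\frac{p(y)}8.$$

We have $-p(y)>14$, so $z>21/8$, and $p[y,z]>0$ by (12). Thus $s=s(b)=M_1(-1)$ is continuous on $[10,11]$.

At $b=11$ we get $y=1$, $z=3$ and $s=2$. At $b=10$ we have $14<-p(y)<14.1$, $z<2.64$ and $p[y,z]<6.2$, so $s>3>r$. Let $b_1\in(10,11]$ be the first parameter with $s(b_1)=2$.

On $[10,b_1]$ we have $s\ge2$, so $p'(s)>0$ and the nodes $\tilde y,\tilde z$ at $s$ are continuous in $b$. Convexity of $p$ on $[1,\infty)$ gives $\tilde y\ge r$. By (12), $p[\tilde y,\tilde z]$ has the sign of $\tilde y+\tilde z$. Convexity also gives

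$$s\ge r\quad\Longrightarrow\quad\tilde z\ge r\ \text{ and }\ M_1(s)\ge r. \tag{13}$$

In particular, $\tilde y+\tilde z>0$ and $M_1(s)>0$ at $b=10$. At $b=b_1$, on the other hand,

$$\tilde y=3+\frac b8\in(4,4.5),\qquad p(\tilde y)>p(4)\ge149,\qquad\tilde y+\tilde z=2\tilde y-\frac{p(\tilde y)}8<0.$$

Let $b_2$ be the first zero of $\tilde y+\tilde z$ in $(10,b_1)$. There $\tilde z\ne\tilde y$, so $p(\tilde y)>0$. Hence

$$M_1(s)=\tilde y-\frac{p(\tilde y)}{p[\tilde y,\tilde z]}$$

is continuous on $[10,b_2)$ and tends to $-\infty$ as $b\uparrow b_2$. It therefore equals $-1$ at some $b_*\in(10,b_2)$.

For $b=b_*$, the set $\{-1,s\}$ is a 2-cycle of $M_1$. Since $p''(-1)=0$, both $N'$ and

$$T'=N'-\frac{p'(y)N'}{p'(x)}+\frac{p(y)p''(x)}{p'(x)^2}$$

vanish at $-1$. So this cycle is superattracting.

No denominator in $T$, $W$ or (3) vanishes on this cycle. Only the factor $p(x)-p(y)$ remains to be checked. At $-1$ it is nonzero because $0<y<1$. At $s$ it is nonzero because (13) forces $s<r$, so that $p(s)<0\le p(\tilde y)$. Consequently $M_\alpha(x)$ is jointly holomorphic in $(p,x,\alpha)$ near this cycle, $\alpha=1$ and $p=p_{b_*}$. This remains true when $p$ ranges over all polynomials of degree at most $d$.

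*Step 3: higher degrees.* For $d=4$ put $p_*=p_{b_*}$. For $d>4$ put

$$p_*=p_{b_*}+\varepsilon x^{d-4}(x^2-a^2)^2,$$

with $\varepsilon>0$ small. Four roots of $p_*$ are near those of $p_{b_*}$, and the others are asymptotic to the distinct solutions of $x^{d-4}=-1/\varepsilon$. So $p_*\in\mathscr P_d$.

The values and first derivatives at $\pm a$ are unchanged. Hence $\{a,-a\}$ is still a level cycle, and it is still attracting. By the implicit function theorem, the cycle of Step 2 persists as a real attracting 2-cycle of $M_1$, with nonzero denominators.

*Step 4: uniformity in $\alpha$.* Take a small closed disk centered at a point of the second cycle. By joint holomorphy there is $\rho>0$ such that $M_\alpha^2$ is a contraction of this disk into itself whenever $|\alpha-1|\le\rho$ and $p$ is near $p_*$.

For $|\alpha-1|\ge\rho$ we use (10) at $\pm a$. When $p=p_*$, the map $M_\alpha^2$ fixes $a$, and its derivative there has modulus less than one and does not depend on $\sigma$. The sets (11) are compact. Hence there are a closed disk centered at $a$ and a neighborhood of $p_*$ on which $M_\alpha^2$ is a contraction of that disk into itself, simultaneously for all $|\sigma|\le1/\rho$.

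Let $\mathscr U$ be the intersection of the two neighborhoods of $p_*$. Choose them and the disks so small that each disk is disjoint from its image under the corresponding maps $M_\alpha$. The fixed point of each contraction then has period exactly two. If $p$ and $\alpha$ are real, it is real by uniqueness. □

For cubics, the only critical point of $N$ that need not be a root is the inflection point of $p$. Theorem 1 supplies good parameters whenever Newton's method started there converges to a root. Theorem 2 rules out the construction above in degree three. We do not know whether every remaining cubic has a good parameter.

### 3.3. Variable Real Parameters

The parameter in the Banach space family of [4] is real. One might try to leave a cycle by changing it during the iteration. This can also fail.

**Theorem 4.** *For every $d\ge7$ there are nonempty open sets $\mathscr V\subset\mathscr P_d$ and $U\subset\mathbb C$ with the following property. Let $p\in\mathscr V$ and $x_0\in U$, and use an arbitrary real number $\alpha_n$ at step $n$ of (2). Then the iteration is well defined and $|p(x_n)|\ge1/2$ for all $n$.*

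**Proof.** Let $\omega=e^{2\pi i/3}$, and let $q$ be the polynomial of degree at most five with

$$q(1)=1,\qquad q(-1)=\omega,\qquad q'(\pm1)=\pm\tfrac12q(\pm1),\qquad q''(\pm1)=0.$$

For large $K$, let $\mathscr V$ consist of the polynomials with simple roots of the form

$$p=q+K(x+1)^3(x-1)^{d-3}+g,$$

where $\deg g\le d$ and the coefficients of $g$ have modulus less than $K^{-2}$. Put $U=D_+\cup D_-$, where

$$D_+=\{|x-1|<K^{-0.7}\},\qquad D_-=\{|x+1|<K^{-0.9}\}.$$

All estimates below are uniform in $p\in\mathscr V$, $x\in U$ and $\alpha\in\mathbb R$ as $K\to\infty$.

We have $p''=O(K^{-0.4})$ on $D_+$ and $p''=O(K^{0.1})$ on $D_-$. Hence $p=q(\pm1)+o(1)$ and $p'=q'(\pm1)+o(1)$ on $D_\pm$. In particular, $|p|\ge1/2$ on $U$. From $N'=pp''/(p')^2$ and $N(\pm1)=\mp1+O(K^{-2})$ we obtain

$$N=-1+O(K^{-1.1})\ \text{ on }D_+,\qquad N=1+O(K^{-0.8})\ \text{ on }D_-. \tag{14}$$

Thus $\theta=p(y)/p(x)=\omega^{\pm1}+o(1)$ on $D_\pm$. Formula (3) gives

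$$z-y=(y-x)\frac{\theta(1-\alpha\theta)}{1-\theta},\qquad z-x=(y-x)\frac{1-\alpha\theta^2}{1-\theta}.$$

For real $\alpha$ and $u\ne0$ we have $|1-\alpha u|\ge|\operatorname{Im}u|/|u|$. Applying this to $u=\theta$ and $u=\theta^2$ shows that $z$ stays a fixed distance away from $1$ and $-1$. Therefore, for some constant $\kappa>0$,

$$|p(z)-p(y)|\ge\kappa K(1+|z|)^d.$$

It follows that $1/p[y,z]=O(1/K)$, so $M_\alpha=N+O(1/K)$ on $U$. By (14), for large $K$ every real member maps $D_+$ into $D_-$ and $D_-$ into $D_+$. None of the denominators in (2) vanishes there. □

The word "real" cannot be removed from Theorem 4. Whenever $W(x)\ne0,\infty$, some complex $\alpha$ places the node $z$ exactly at a root.

## 4. Numerical Examples

The rounded values in the tables are illustrations and are not used in the proofs.

**Example 1.** Let $p=x^4-6x^2-b$. For $b=11$, the level cycle $\{1,-1\}$ is superattracting for all $\alpha\ne1$. This includes the values $-1$, $-0.5$ and $0$ recommended in [4]. Table 1 indicates a solution $b_*$ of $M_1^2(-1)=-1$ between $10.80$ and $10.81$.

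**Table 1.** The orbit of the inflection point $-1$ for $\alpha=1$.

| $b$ | $M_1(-1)$ | $M_1^2(-1)$ |
|---|---|---|
| 10.80 | 2.1158 | −0.826 |
| 10.81 | 2.1092 | −1.706 |

**Example 2.** In degree six there is an example with integer coefficients,

$$p(x)=3x^6-41x^4+201x^2+349.$$

It satisfies $p(\pm1)=512$, $p'(\pm1)=\pm256$, $p''(\pm1)=0$ and $p(\pm3)=1024$. By Theorem 2, $\{1,-1\}$ is a superattracting cycle for every $\alpha\ne1$. For $\alpha=1$ and $x=1$ we obtain $y=-1$, $z=-3$, $p[y,z]=-256$ and $M_1(1)=1$. This strange fixed point is superattracting because $p''(1)=0$. So every complex parameter is bad for this polynomial.

**Example 3.** For a quadratic with simple roots, and for $x^3-x$, every critical point of $N$ is a root. By Theorem 1, all large parameters are good. In particular, the set of parameters with a nonconvergent critical orbit, drawn in Figures 5 and 6 of [4], is bounded.

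The cubic $p=x^3-3x+1$ behaves differently. By convexity, the Newton orbit of its inflection point $c=0$ increases strictly to the root $r\approx0.3473$. Thus (H) holds and $\mathscr C=\{0\}$. The good parameters have density one, while the bad parameters form an unbounded set. Table 2 lists the first resonant values. Theorem 1 gives bad parameters asymptotic to these two sequences as $m\to\infty$.

**Table 2.** Resonant values for $x^3-3x+1$.

| $m$ | $N^m(0)$ | $\gamma$ for $r'\approx1.5321$ | $\gamma$ for $r'\approx-1.8794$ |
|---|---|---|---|
| 0 | $0$ | $-2.50\times10^{3}$ | $4.69\times10^{3}$ |
| 1 | $1/3$ | $-3.04\times10^{6}$ | $5.72\times10^{6}$ |
| 2 | $25/72$ | $-1.87\times10^{13}$ | $3.51\times10^{13}$ |

## References

1. Cordero, A.; Torregrosa, J.R.; Vindel, P. Dynamics of a family of Chebyshev–Halley type methods. *Appl. Math. Comput.* **2013**, *219*, 8568–8583.
2. Campos, B.; Canela, J.; Rodríguez-Arenas, A.; Vindel, P. Computing parameter planes of iterative root-finding methods with several free critical points. arXiv:2401.06207.
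3. Behl, R.; Martínez, E. A new higher-order and efficient family of iterative techniques for nonlinear models. *Complexity* **2020**, *2020*, 1706841.
4. Argyros, I.K.; Sharma, D.; Argyros, C.I.; Parhi, S.K.; Sunanda, S.K. A family of fifth and sixth convergence order methods for nonlinear models. *Symmetry* **2021**, *13*, 715.
5. Curry, J.H.; Garnett, L.; Sullivan, D. On the iteration of a rational function: Computer experiments with Newton's method. *Commun. Math. Phys.* **1983**, *91*, 267–277.
6. Pal, S. Relaxed Newton's method as a family of root-finding methods: Dynamics and convergence. arXiv:2603.11591.
7. Reinke, B.; Schleicher, D.; Stoll, M. The Weierstrass root finder is not generally convergent. arXiv:2004.04777.
8. Grabbel, T.; Srkalovic, N.; Schleicher, D. The Ehrlich–Aberth root finder is not generally convergent. arXiv:2611.02143.
9. McMullen, C. Families of rational maps and iterative root-finding algorithms. *Ann. Math.* **1987**, *125*, 467–493.
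10. Shub, M.; Smale, S. On the existence of generally convergent algorithms. *J. Complex.* **1986**, *2*, 2–11.
11. Sumi, H. Negativity of Lyapunov exponents and convergence of generic random polynomial dynamical systems and random relaxed Newton's methods. arXiv:1608.05230.
12. Sauer, T. *Numerical Analysis*, 2nd ed.; Pearson: Boston, MA, USA, 2012.
13. Canela, J.; Evdoridou, V.; Garijo, A.; Jarque, X. On the basins of attraction of a one-dimensional family of root finding algorithms: From Newton to Traub. arXiv:2501.04450.
14. Canela, J.; Garijo, A.; Roesch, P. Connected McMullen-like Julia sets in a Chebyshev–Halley family. arXiv:2401.12374.
15. Campos, B.; Canela, J.; Garijo, A.; Vindel, P. Dynamics of a family of rational operators of arbitrary degree. arXiv:2501.04767.
16. Carleson, L.; Gamelin, T.W. *Complex Dynamics*; Springer: New York, NY, USA, 1993.
17. McMullen, C.T. The Mandelbrot set is universal. In *The Mandelbrot Set, Theme and Variations*; Cambridge University Press: Cambridge, UK, 2000; pp. 1–17.
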